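# Minimax Relative Redundancy for Finite-Alphabet Markov Sources of Growing Order

Claude

*Autonomous unpublished manuscript*

**Abstract—** For a smooth $d$-dimensional family of i.i.d. codes, the minimax relative redundancy against i.i.d. sources is asymptotically $d/2$ nats below the minimax regret. We ask up to what Markov order of the source this saving survives. For a compact family of positive distributions on a finite alphabet, we show that the critical order at the parameter $\theta$ is $2\log n/H_2(\theta)$, where $n$ is the data length and $H_2$ is the Rényi entropy of order two. The sources are time-homogeneous, but need not be stationary or mixing. When the level sets of $H_2$ have measure zero, we obtain the minimax value up to $o(1)$, uniformly in the order. In that case we also show that ignorance of the order costs $\log\frac{d/2}{1-e^{-d/2}}+o(1)$ nats.

**Keywords—** universal coding, relative redundancy, Markov source, Rényi entropy, Jeffreys prior, Markov type

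## 1 Introduction

Relative redundancy, introduced by Takeuchi and Barron [13], compares the expected length of a code with that of the best member of a given family, under a source which may lie outside the family. For i.i.d. sources satisfying moment conditions, they found that its minimax value agrees up to $o(1)$ with the ordinary minimax redundancy [6]. When all processes are admitted as sources, it becomes the minimax regret, which is larger by $d/2$ for a $d$-dimensional family [11, 12, 14].

Markov sources of order $k$ join these two cases as $k$ runs from $0$ to the data length $n$. At which order are the $d/2$ nats lost?

For binary data one might guess $\log_2 n$, since at that order the sources already have minimax redundancy proportional to $n$. In fact nothing is lost up to order $2\log_2 n$. In general, for a smooth compact family of positive distributions on a finite alphabet, the loss occurs at the parameters with $kH_2(\theta)>2\log n$. If the level sets of $H_2$ are null, the minimax value is obtained by multiplying the Jeffreys measure of that region by $e^{d/2}$. Since the region moves with $k$, no code is then minimax for all orders, and we determine the smallest possible excess.

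The closest earlier results are as follows. Feder and Polyanskiy [9] obtained the i.i.d. value for the Gaussian location family without any moment condition. Vituri and Feder [16] study general classes of sources through a penalized capacity, and analyze codes constrained to be mixtures over the given family. Atteson [5] evaluated Bayes mixtures under a fixed $\phi$-mixing source. To our knowledge, the minimax value for Markov sources of growing order has not been determined.

As in [13], we enlarge a Bayes mixture so that it profits whenever the score appears to have the wrong variance. The new difficulty is to certify this variance from one string in which almost every context may occur only once. We show that a number of repeated contexts tending to infinity, however slowly, suffices.

The combinatorial tools are classical. A Markov source is uniform on each Markov type class [7, 17]. Exchanging two segments with the same end contexts preserves the class [7, 15], and resampling within the class is used in sequence analysis [2]. The quantity $2\log n/H_2$ is known as the length of the longest match between random strings [4] and as the threshold for reconstructing a string from its substrings [3, 8, 10].

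## 2 Relative Redundancy for Markov Sources

Let $\mathcal X$ be a finite set. A code is a probability distribution $q$ on $\mathcal X^n$, and logarithms are natural. Let $\Theta\subset\mathbb R^d$ be open, let $p_\theta(x^n)=\prod_t p_\theta(x_t)$, and let $C=\{p_\theta:\theta\in\Theta_c\}$ for a compact $\Theta_c\subset\Theta$. Following [13], put
$$R_n(q,r,C)=\max_{\theta\in\Theta_c}E_r\log\frac{p_\theta(x^n)}{q(x^n)},$$
$$R_n(q,S,C)=\sup_{r\in S}R_n(q,r,C),\qquad R_n(S,C)=\inf_qR_n(q,S,C).$$

Let $S_k$ consist of all processes of the form
$$r(x^t)=r(x^k)\prod_{j=k+1}^{t}Q(x_j\mid x_{j-k}^{j-1})\qquad(t\ge k),$$
with arbitrary initial law and arbitrary kernel $Q$. We call $Z_t=x_{t-k+1}^t$ the context at time $t$. The classes $S_k$ increase with $k$, and $S_n$ yields every distribution on $\mathcal X^n$.

Let $J(\theta)$ be the Fisher information, let $C_J(A)=\int_A\sqrt{\det J(\theta)}\,d\theta$, and put
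$$R_n^0=\frac d2\log\frac{n}{2\pi e}+\log C_J(\Theta_c).$$
The known asymptotic values are $R_n^0$ for i.i.d. sources and $R_n^0+d/2$ for regret. Finally, define
$$H_2(\theta)=-\log\sum_xp_\theta(x)^2,\qquad \lambda_k(\theta)=n^2e^{-kH_2(\theta)}.$$
Under $p_\theta$, two disjoint contexts coincide with probability $e^{-kH_2(\theta)}$. Thus $\lambda_k$ measures the expected number of repeated contexts.

## 3 Minimax Code

We assume Condition 1 throughout. Condition 2 is used only where stated.

**Condition 1** *Each $p_\theta(x)$ is positive and of class $C^3$ on $\Theta$, and $J(\theta)$ is positive definite. The map $\theta\mapsto p_\theta$ is a homeomorphism onto its image. The set $\Theta_c$ has nonempty interior and a boundary of Lebesgue measure zero.*

**Condition 2** *Every set $\{\theta\in\Theta_c:H_2(\theta)=h\}$ has Lebesgue measure zero.*

For example, Condition 2 holds if $\Theta$ is connected and $H_2$ is real analytic and not constant.

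We always take $n$ large. Let $K_n$ be the closed $n^{-1/4}$-neighborhood of $\Theta_c$. Call a sequence of prior densities $w=w_n$ on $K_n$ *admissible* if $\log w$ is uniformly bounded and its oscillation over distances at most $n^{-3/8}$ tends uniformly to zero. Write
$$m_w(x^n)=\int p_\theta(x^n)w(\theta)d\theta,\qquad \kappa(\theta)=\frac d2\log\frac n{2\pi}+\log\frac{\sqrt{\det J(\theta)}}{w(\theta)}.$$
The standardized score and its sums are
$$s(x,\theta)=J(\theta)^{-1/2}\nabla\log p_\theta(x),\qquad T_t=\sum_{j\le t}s(x_j,\theta),\qquad \zeta=T_n/\sqrt n.$$

Fix any sequence $b=b_n\to\infty$ with $b\le\log n$, and let
$$W=\lfloor n/b\rfloor,\qquad L=\lfloor n/b^3\rfloor,\qquad k(\theta)=\max\{k:\lambda_k(\theta)\ge b^9\}.$$
Then $k(\theta)=O(\log n)$ uniformly on $K_n$.

We now define an empirical variance of the score. Fix $\theta\in K_n$ and write $k=k(\theta)$. A *window* is a string $y=y_{1-k}^W$. Its *class* $[y]$ consists of the windows having the same first $k$ symbols and the same number of occurrences of each word of length $k+1$.

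Let $Y$ be uniform on $[y]$, and let $\Lambda$ be an independent geometric variable on $\{1,2,\dots\}$ with mean $L$. For a coordinate $a\in\{1,\dots,d\}$, put $\sigma=L^{-1/2}\sum_{t=1}^\Lambda s_a(Y_t,\theta)$ when $\Lambda\le W$, and let $A=\{\Lambda\le W,\ |\sigma|\le b\}$. Define
$$v_a(y,\theta)=\min_{c:\mathcal X^k\to\mathbb R}E\big[(\sigma-c(Z_\Lambda(Y)))^2;A\big]. \tag{1}$$
This is a truncated variance of a block sum, given the class and the last context of the block. For the whole string, set
$$\hat I_a(x^n,\theta)=\frac1n\sum_{k<t\le n-3W}\min\{1,v_a(x_{t-k+1}^{t+W},\theta)\},$$
$$V(x^n,\theta)=\sum_{a=1}^d(1-\hat I_a(x^n,\theta))+\max_{n-3W\le t\le n}\frac{|T_n-T_t|}{\sqrt n}.$$
All terms of $V$ are nonnegative. Let $\delta_n=\sup_{\theta\in K_n}E_\theta V(x^n,\theta)$, which is positive.

Let $\bar m$ choose an empirical distribution uniformly, and then a string uniformly among those with that empirical distribution. Our code is
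$$m_n(x^n)\propto\int\Big(1+\frac{V(x^n,\theta)}{\sqrt{\delta_n}}\Big)p_\theta(x^n)w(\theta)d\theta+\frac{\bar m(x^n)}n. \tag{2}$$

*Remark:* The normalizing constant lies between $1$ and $1+\sqrt{\delta_n}+1/n$, and Lemma 3 shows that $\delta_n\to0$. The order of the source will enter only through the choice of $w$ and $b$.

**Theorem 1** *Assume Condition 1 and let $w$ be admissible. Uniformly in $\theta\in\Theta_c$ and $x^n\in\mathcal X^n$,*
$$\log\frac{p_\theta(x^n)}{m_n(x^n)}\le\kappa(\theta)+o(1). \tag{3}$$
*Uniformly in $\theta\in\Theta_c$, in $k$ with $\lambda_k(\theta)\ge b^{10}$, and in $r\in S_k$,*
$$E_r\log\frac{p_\theta(x^n)}{m_n(x^n)}\le\kappa(\theta)-\frac d2+o(1). \tag{4}$$

These bounds lead to the minimax value. Let $\Theta_k^+=\{\theta\in\Theta_c:kH_2(\theta)>2\log n\}$.

**Theorem 2** *Assume Condition 1 and let $k=k_n$ be any sequence of orders.*

*(a) Suppose that for each fixed $B$, the measure of $\{\theta\in\Theta_c:|kH_2(\theta)-2\log n|\le B\}$ tends to zero. Then*
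$$R_n(S_k,C)=\frac d2\log\frac n{2\pi e}+\log\Big(C_J(\Theta_c\setminus\Theta_k^+)+e^{d/2}C_J(\Theta_k^+)\Big)+o(1), \tag{5}$$
*and a code of the form (2) attains this value. Under Condition 2, (5) holds uniformly in $k\ge0$.*

*(b) We have $R_n(S_k,C)=R_n^0+o(1)$ if and only if $\lambda_k\to\infty$ in Lebesgue measure on $\Theta_c$.*

**Theorem 3** *Under Conditions 1 and 2,*
$$\lim_{n\to\infty}\ \inf_q\ \sup_{k\ge0}\big(R_n(q,S_k,C)-R_n(S_k,C)\big)=\log\frac{d/2}{1-e^{-d/2}}.$$

The lower bounds use only stationary ergodic sources whose best parameter in all of $\Theta$ belongs to $\Theta_c$. Hence Theorems 2 and 3 also hold when $S_k$ is restricted to such sources. The restriction on the best parameter is the one imposed in [13].

In the proofs, $c_1$ and $C_1$ are positive constants whose values may change.

### 3.1 Laplace Approximation

Let $P$ be the empirical distribution of $x^n$, and let $G_\theta=\{x^n:\|P-p_\theta\|_1\le n^{-2/5}\}$. Let $K_n^-$ be the set of $\theta$ whose closed $n^{-3/8}$-ball lies in $\Theta_c$. By Condition 1, the measure of $K_n\setminus K_n^-$ tends to zero. We need the following form of the calculation in [6].

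**Lemma 1** *For admissible $w$, uniformly in $\theta\in\Theta_c$ and $x^n\in G_\theta$,*
$$\log\frac{p_\theta(x^n)}{m_w(x^n)}=\kappa(\theta)-\frac{|\zeta|^2}2+o(1), \tag{6}$$
$$R_n(m_w,p_\theta,C)=\kappa(\theta)-\frac d2+o(1). \tag{7}$$
*If moreover $\theta\in K_n^-$, the likelihood attains its maximum over $\Theta$ in $\Theta_c$, and*
$$\max_{\theta'\in\Theta_c}\log\frac{p_{\theta'}(x^n)}{m_w(x^n)}\ge\kappa(\theta)-o(1). \tag{8}$$

*Proof.* On $G_\theta$ we have $|\zeta|=O(n^{1/10})$, and the empirical Fisher information at $\theta$ is $J(\theta)+O(n^{-2/5})$. For $|\theta'-\theta|\le n^{-3/8}$ and $h=\sqrt n\,J(\theta)^{1/2}(\theta'-\theta)$, Taylor's formula gives
$$\log\frac{p_{\theta'}(x^n)}{p_\theta(x^n)}=h\cdot\zeta-\frac{|h|^2}2+O(n^{-1/8}). \tag{9}$$
Condition 1 and compactness give $\|p_{\theta'}-p_\theta\|_1\ge c_1\min\{|\theta'-\theta|,1\}$ for all $\theta'\in\Theta$. By Pinsker's inequality, for $|\theta'-\theta|>n^{-3/8}$ the log ratio is
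$$nD(P\|p_\theta)-nD(P\|p_{\theta'})\le C_1n^{1/5}-c_1n^{1/4}.$$
Thus these parameters neither maximize the likelihood nor contribute appreciably to $m_w$.

The range of $h$ in (9) contains a ball of radius $c_1n^{1/8}$ about $\zeta$. Gaussian integration gives (6), and the choice $h=\zeta$ gives (8). For (7), use $E_\theta|\zeta|^2=d$ and $p_\theta(G_\theta^c)\le C_1e^{-c_1n^{1/5}}$, together with the fact that $\log(p_\theta/m_w)$ and $|\zeta|^2$ are $O(n)$ for every string. ∎

### 3.2 Repeated Contexts

Let $k_0=\lceil3\log n/\min_{K_n}H_2\rceil$, so that $\lambda_{k_0}\le1/n$ on $K_n$. Let $U_k$ be the set of $x^n$ whose $n$ contexts of length $k$, read cyclically, are all distinct. The following estimates are of the kind developed in [3, 4].

**Lemma 2** *Let $\theta\in K_n$, $1\le k\le k_0$ and $\rho=e^{-H_2(\theta)}$.*

*(a) Take $\ell$ consecutive contexts from each of two independent $p_\theta$-strings. The number of equal pairs, with one context from each string, has mean $\mu=\ell^2\rho^k$ and variance at most $C_1(\mu+\mu^{3/2})$.*

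*(b) We have $p_\theta(U_k^c)\le\lambda_k+C_1\sqrt{\lambda_k}$. For each fixed $B$, the probability $p_\theta(U_k)$ is bounded away from zero for large $n$, uniformly over $\theta$ and $k$ with $\lambda_k(\theta)\le B$.*

*Proof.* For $j\ge2$ we have $\sum_xp_\theta(x)^j\le\rho^{j/2}$. Consider a system of equalities involving $\nu$ positions, each of which is equated with at least one other. Splitting it into connected components shows that its probability is at most $\rho^{\nu/2}$. Note also that $\rho$ is bounded away from $1$.

(a) Consider the matches at $(t,t')$ and at $(t+j,t'+j')$. They are independent if $|j|,|j'|\ge k$. In every case their joint probability is at most $\rho^{k+(|j|\wedge k+|j'|\wedge k)/2}$. With $\Sigma=\sum_{j\in\mathbb Z}\rho^{|j|/2}$, the variance is therefore at most $\ell^2\rho^k(\Sigma^2+2\Sigma\ell\rho^{k/2})$.

(b) For $t,t'$ at cyclic distance $j\ge1$, the event $\{Z_t=Z_{t'}\}$ has probability at most $\rho^{(k+j\wedge k)/2}$. For fixed $t$, these probabilities sum to at most $\eta/n$, where $\eta=\lambda_k+C_1\sqrt{\lambda_k}$. The union bound gives the first claim.

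For the second we use the local lemma [1, Lemma 5.1.1]. It states that if each event $E$ is independent of the collection of its non-neighbors, and if numbers $z_E\in[0,1)$ satisfy $\Pr(E)\le z_E\prod_{E'\sim E}(1-z_{E'})$, then no event occurs with probability at least $\prod_E(1-z_E)$.

Call two of our events neighbors if they involve a common position. The neighbors of one event have total probability at most $4k\eta/n=o(1)$. Hence $z_E=2\Pr(E)$ is allowed, and $p_\theta(U_k)\ge e^{-3\eta}$ for large $n$. ∎

### 3.3 The Statistic under the Family of Codes

**Lemma 3** $\delta_n\to0$.

*Proof.* All estimates are uniform in $\theta\in K_n$. By Doob's inequality, the last term of $V$ has mean $O(\sqrt{W/n})$. It therefore suffices to show that $E(1-v_a(Y,\theta))_+\to0$ for an i.i.d. window $Y$ with law $p_\theta$.

Given its class, $Y$ is uniform on that class. Choose a minimizing function in (1) for each class, and let $c$ denote its value at $Z_\Lambda(Y)$. The event $F=\{v_a(Y,\theta)<1\}$ depends only on the class, so
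$$E[v_a;F]=E[(\sigma-c)^2;A\cap F].$$

Fix an integer $m\ge2$ and a number $B>0$, and let $g(z)=\min\{z^2,B\}$. Extend $Y$ to an infinite i.i.d. string. Take independent geometric lengths $\Lambda_1=\Lambda,\Lambda_2,\dots,\Lambda_m$ with mean $L$, and put $\tau_j=\Lambda_1+\dots+\Lambda_j$. Let $\sigma_j$ be $L^{-1/2}$ times the sum of $s_a$ over the block $(\tau_{j-1},\tau_j]$, and let $F'=F\cap\{\tau_m\le W\}$. Since $\Pr(\tau_m>W)\le mL/W\to0$ and $\Pr(|\sigma_1|>b)\le b^{-2}$,
$$E[v_a;F]\ge E[g(\sigma_1-c);F']-o(1). \tag{10}$$

We claim that $c$ predicts every other block sum as well as it predicts the first. That is, for $2\le j\le m$,
$$E[g(\sigma_1-c);F']=E[g(\sigma_j-c);F']+o(1). \tag{11}$$

Let $\ell=\lfloor n/b^4\rfloor$ and $\mu=\ell^2e^{-kH_2(\theta)}$. Then $k+\ell=o(L)$, and $\mu\ge b/2$ by the definition of $k=k(\theta)$. Call a quadruple of times $(e,f,e',f')$ a *crossing* if
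$$e,\quad \tau_1-f,\quad e'-\tau_{j-1},\quad \tau_j-f'\ \in\ (k,k+\ell],$$
$$f-e\ge k,\qquad f'-e'\ge k,\qquad Z_e=Z_{e'},\qquad Z_f=Z_{f'}.$$
Let $N$ be the number of crossings. The constraints on the times make the four contexts disjoint, so $EN\le\mu^2$.

With probability tending to one, $\Lambda_1$ and $\Lambda_j$ are at least $3k+2\ell$. Given such lengths, $N$ is a product of two counts of the kind in Lemma 2(a). Hence $N/\mu^2\to1$ in probability. Together with $EN\le\mu^2$, this gives
$$E|N/\mu^2-1|\to0. \tag{12}$$

Suppose that $\tau_m\le W$ and that a crossing is given. Exchange the segments $Y_{e+1}^f$ and $Y_{e'+1}^{f'}$, moving $\tau_1,\dots,\tau_{j-1}$ along with the symbols between them. The exchanged segments again define a crossing. We thus have an involution on triples consisting of a window, a list of lengths and a crossing.

View the window as a walk through its contexts. The operation exchanges two subwalks with the same endpoints, so it preserves $[Y]$ and $Z_{\tau_1}$. It also preserves $\Lambda_1+\Lambda_j$ and the other lengths. Consequently it preserves $F'$, the value $c$, and the joint probability of the window and the geometric lengths. Writing $\sigma_1^*$ for the first block sum after the exchange, we obtain
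$$E[N g(\sigma_1-c);F']=E\Big[\sum_{\text{crossings}}g(\sigma_1^*-c);F'\Big]. \tag{13}$$

The difference $\sigma_1^*-\sigma_j$ consists of four normalized sums, each over at most $k+\ell$ symbols at an end of a block. By Doob's inequality, its largest absolute value over all crossings has mean $O(\sqrt{(k+\ell)/L})=o(1)$. Since $g$ is bounded and Lipschitz, dividing (13) by $\mu^2$ and using (12) proves (11).

Let $\Psi=\inf_{z\in\mathbb R}m^{-1}\sum_{j=1}^mg(\sigma_j-z)$. Averaging (11) over $j$ and using (10), we find
$$E(1-v_a)_+=\Pr(F)-E[v_a;F]\le E(1-\Psi)_++o(1).$$
The variable $\Psi$ is a bounded continuous function of the $\sigma_j$. By the central limit theorem, these converge in law to independent copies of $\xi=\sqrt{\mathcal E}\,\mathcal N$, where $\mathcal E$ is standard exponential and $\mathcal N$ is an independent standard normal.

Each function $g(\cdot-z)$ has total variation $2B$. For the limiting variables, the Glivenko–Cantelli theorem therefore gives $\Psi\to\inf_zEg(\xi-z)$ as $m\to\infty$. The law of $\xi$ is symmetric and unimodal, so this infimum is $Eg(\xi)$, which tends to $E\xi^2=1$ as $B\to\infty$. Letting $n$, $m$ and $B$ tend to infinity in this order completes the proof. ∎

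### 3.4 The Statistic under Markov Sources

The next lemma shows that a Markov source cannot keep $V$ small and also concentrate the total score.

**Lemma 4** *Let $\theta=\theta_n\in K_n$ and $r=r_n\in S_{k(\theta)}$. If $V(x^n,\theta)\to0$ in $r$-probability, then for every coordinate $a$ and every fixed real $u$,*
$$\limsup_{n\to\infty}|E_re^{iu\zeta_a}|\le e^{-u^2/2}.$$

*Proof.* Write $k=k(\theta)$, and let $T_t$ stand for its $a$-th coordinate. Independently of the source, mark each time $t>k$ independently with probability $1/L$. Let $\tau_0=k$, let $\tau_1<\tau_2<\cdots$ be the marks, and let $N=\lfloor(n-2W)/L\rfloor$.

The time $\tau_N$ has mean $n-2W+o(W)$ and variance at most $nL=o(W^2)$. Thus $n-3W<\tau_N\le n$ with probability tending to one. The last term of $V$ and the bound $T_k=O(\log n)$ then give
$$\zeta_a-(T_{\tau_N}-T_{\tau_0})/\sqrt n\to0\quad\text{in probability}. \tag{14}$$

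The source is time-homogeneous and the gaps between marks are i.i.d. Hence, given the contexts $Z_{\tau_0},\dots,Z_{\tau_N}$ but not the times of the marks, the increments $T_{\tau_j}-T_{\tau_{j-1}}$ are independent, and the law of each depends only on its two end contexts. Define
$$\phi_j=E\big[e^{iu(T_{\tau_j}-T_{\tau_{j-1}})/\sqrt n}\,\big|\,Z_{\tau_{j-1}},Z_{\tau_j}\big].$$
By (14),
$$|E_re^{iu\zeta_a}|\le E\prod_{j=1}^N|\phi_j|+o(1). \tag{15}$$

Let $\bar v(z)$ be the mean of $\min\{1,v_a(Y,\theta)\}$ when the window $Y$ is generated by the kernel of $r$ from the initial context $z$. Put $\gamma=\frac{u^2L}{2n}(1-\frac{u^2}{3b})$. We claim that
$$E\big[|\phi_j|\,\big|\,Z_{\tau_{j-1}}=z\big]\le1-\gamma\bar v(z). \tag{16}$$

To see this, let $Y$ be the window at $\tau_{j-1}$ and let $\Lambda=\tau_j-\tau_{j-1}$. Condition the expectation defining $\phi_j$ further on $[Y]$ and on the indicator of the event $A$ in (1), and call the result $\phi'$. By Jensen's inequality this can only increase the mean modulus.

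On $A$, take independent conditional copies $\sigma,\sigma'$ of the normalized block sum, and put $\omega=u\sqrt{L/n}\,(\sigma-\sigma')$. Then $\omega^2\le4u^2/b$. Using $1-\cos\omega\ge\frac{\omega^2}2(1-\frac{\omega^2}{12})$, we have on $A$, with conditional expectations,
$$1-|\phi'|\ge\frac{1-|\phi'|^2}2=\frac{E(1-\cos\omega)}2\ge\gamma\operatorname{Var}(\sigma\mid[Y],Z_\Lambda(Y),A).$$
The kernel of $r$ gives equal probability to all windows in a class. Therefore the conditional variance on the right, integrated over $A$, equals $Ev_a(Y,\theta)$, which is at least $\bar v(z)$. This proves (16).

Let $\bar I=(L/n)\sum_{j=0}^{N-1}\bar v(Z_{\tau_j})$. Successive conditioning with (16) gives $E[e^{\gamma n\bar I/L}\prod_j|\phi_j|]\le1$. Hence, for $0<\epsilon<1$,
$$E\prod_j|\phi_j|\le e^{-(1-\epsilon)\gamma n/L}+\Pr(\bar I<1-\epsilon). \tag{17}$$

It remains to compare $\bar I$ with $\hat I_a$. The sums below run over $k<t\le n-3W$. When $\tau_N>n-3W$,
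$$\bar I\ge\frac Ln\sum_t\mathbf 1\{t\text{ is marked}\}\,\bar v(Z_t).$$
The right side differs from $n^{-1}\sum_t\bar v(Z_t)$ by a variable with second moment at most $L/n$.

Next, the difference $\min\{1,v_a(x_{t-k+1}^{t+W},\theta)\}-\bar v(Z_t)$ is bounded by one, has mean zero given $x^t$, and is a function of $x^{t+W}$. Such differences are uncorrelated at distance $W$ or more. Thus $\hat I_a-n^{-1}\sum_t\bar v(Z_t)$ has second moment at most $2W/n$.

By hypothesis $\hat I_a\to1$ in probability, so the last term of (17) tends to zero. Combine this with (15), and let $\epsilon\to0$. ∎

### 3.5 Proof of Theorem 1

Put $\Gamma=\kappa(\theta)-\log(p_\theta(x^n)/m_n(x^n))$. Let $\bar V$ be the Lebesgue average of $V(x^n,\theta')$ over the ball $|\theta'-\theta|\le n^{-1/2}$. The normalizing constant in (2) tends to one by Lemma 3, and the three parts of the code give
$$\Gamma\ge|\zeta|^2/2-o(1)\quad\text{on }G_\theta, \tag{18}$$
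$$\Gamma\ge\log(\bar V/\sqrt{\delta_n})-C_1|\zeta|-C_1\quad\text{on }G_\theta, \tag{19}$$
$$\Gamma\ge n^{1/5}/4\quad\text{off }G_\theta. \tag{20}$$
Here (18) follows from (6). For (19), restrict the integral of the term containing $V$ to the ball and use (9). For (20), use $\bar m(x^n)\ge(n+1)^{-|\mathcal X|}e^{nD(P\|p_\theta)}p_\theta(x^n)$ and Pinsker's inequality. The bounds (18) and (20) prove (3).

Suppose that (4) fails. Then along a subsequence there are $\theta$, $k$ and $r\in S_k$ with $\lambda_k(\theta)\ge b^{10}$ and $E_r\Gamma\le d/2-\epsilon$, for some fixed $\epsilon>0$.

Since $\Gamma\ge-o(1)$, the variable $\Gamma$ is bounded in probability. By (20), $r(G_\theta)\to1$. By (18), $\zeta$ is bounded in probability. By (19), so is $\bar V/\sqrt{\delta_n}$. Hence $E_r\min\{1,\bar V\}\to0$.

By Jensen's inequality and Fubini's theorem, the ball contains a nonrandom point $\theta'=\theta'_n$ with $E_r\min\{1,V(x^n,\theta')\}\to0$. As $k=O(\log n)$, we have $\lambda_k(\theta')\ge b^9$. Thus $r\in S_{k(\theta')}$, and Lemma 4 applies at $\theta'$.

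On $G_\theta$,
$$\sum_ts(x_t,\theta')-\sum_ts(x_t,\theta)=nE_\theta s(x,\theta')+O(n^{1/10}).$$
So the normalized scores at $\theta$ and $\theta'$ differ by a nonrandom vector plus a term tending to zero in probability. A nonrandom shift does not change the modulus of a characteristic function, and the conclusion of Lemma 4 therefore holds at $\theta$ too.

For fixed $u>0$, (18) and (20) imply $\Gamma\ge u^{-2}\sum_a(1-\cos u\zeta_a)-o(1)$ for every string. Consequently
$$\liminf E_r\Gamma\ge d\,\frac{1-e^{-u^2/2}}{u^2}.$$
The right side tends to $d/2$ as $u\to0$, which is a contradiction. ∎

### 3.6 Proofs of Theorems 2 and 3

We begin with two observations for the lower bounds.

First, for $x=x^n\in U_k$, repeat $x$ periodically and start at a uniformly random phase. Each context determines the next symbol, so this is a stationary ergodic source $r_x\in S_k$. Its first $n$ symbols form a random rotation of $x$. By (8),
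$$R_n(m_w,r_x,C)\ge\kappa(\theta)-o(1)\qquad(\theta\in K_n^-,\ x\in G_\theta\cap U_k). \tag{21}$$

Second, suppose that a randomly chosen source $r$ has average distribution $M\le(1+o(1))m_w$ on $\mathcal X^n$. Then, uniformly in $q$,
$$E\,R_n(q,r,C)-E\,R_n(m_w,r,C)=E_M\log\frac{m_w}q\ge D(M\|q)-o(1). \tag{22}$$

*Proof of Theorem 2(a).* We may assume $k\le k_0$. Indeed, for larger $k$ we have $\Theta_k^+=\Theta_{k_0}^+=\Theta_c$ and $S_k\supset S_{k_0}$, while (3) with the Jeffreys prior gives the upper bound.

Choose $b\to\infty$ so slowly that the measure of $\{\theta\in\Theta_c:b^{-11}\le\lambda_k\le b^{11}\}$ tends to zero. Put
$$\chi=\min\{1,b^{10}/\lambda_k\},\qquad w=\frac{\sqrt{\det J}\,e^{d\chi/2}}{D_n},\qquad R^*=\frac d2\log\frac n{2\pi e}+\log D_n,$$
where $D_n$ normalizes $w$ on $K_n$. This prior is admissible, since $\chi$ has Lipschitz constant $O(\log n)$.

Outside a set of vanishing measure, $\chi$ is within $1/b$ of the indicator of $\Theta_k^+$. Hence $R^*$ agrees with the right side of (5) up to $o(1)$. Moreover,
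$$\kappa(\theta)=R^*+\frac d2(1-\chi(\theta)).$$
Use (4) where $\lambda_k\ge b^{10}$, and (3) elsewhere, where $\chi=1$. This gives $R_n(m_n,S_k,C)\le R^*+o(1)$.

For the lower bound, draw $\theta$ from $w$ and then $x$ from $p_\theta$. Condition on the event that $\theta\in K_n^-$ and that one of the following holds.

(i) $\lambda_k(\theta)>b^{11}$. In this case choose the source $p_\theta$.

(ii) $\lambda_k(\theta)<b^{-11}$ and $x\in G_\theta\cap U_k$. In this case choose the source $r_x$.

By Lemma 2(b), the conditioning event has probability $1-o(1)$. Both $p_\theta$ and $G_\theta\cap U_k$ are invariant under rotation, so the average source is at most $(1+o(1))m_w$. By (7) and (21), every chosen source satisfies $R_n(m_w,r,C)\ge R^*-o(1)$. Now (22) gives the lower bound.

Finally, assume Condition 2. The set $\{|kH_2-2\log n|\le B\}$ is empty unless $k\ge c_1\log n$. In that case it is the preimage under $H_2$ of an interval of length $O(1/\log n)$. The image under $H_2$ of Lebesgue measure on $\Theta_c$ has no atoms, so the measure of this set tends to zero. Thus (5) holds for every sequence $k_n$, which is equivalent to uniformity. ∎

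*Proof of Theorem 2(b).* Sufficiency follows from (a). For necessity we may again assume $k\le k_0$. Let $q$ satisfy $R_n(q,S_k,C)\le R_n^0+o(1)$.

Let $w$ be the Jeffreys prior on $K_n$, and let $M$ be the Jeffreys mixture over $\Theta_c$. Then $M\le(1+o(1))m_w$ and $\kappa=R_n^0+d/2+o(1)$. By (7) and (22), $D(M\|q)\to0$, and hence $\|M-q\|_1\to0$.

Let $B_n=U_k\cap\bigcup_{\theta\in K_n^-}G_\theta$. For $x\in B_n$, (21) gives $E_{r_x}\log(q/m_w)\ge d/2-o(1)$. The mixture $m_w$ is constant on the rotations of $x$. Applying Jensen's inequality on each rotation orbit and summing, we get
$$q(B_n)\ge(e^{d/2}-o(1))M(B_n).$$
It follows that $M(B_n)\to0$.

If $\lambda_k$ did not tend to infinity in measure, then along a subsequence it would be bounded on sets of measure bounded away from zero. Lemma 2(b) would then keep $M(B_n)$ away from zero, a contradiction. ∎

*Proof of Theorem 3.* For $h\in[0,\infty]$ define
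$$F(h)=\frac{C_J(\{\theta\in\Theta_c:H_2(\theta)>h\})}{C_J(\Theta_c)},\qquad f(h)=1+(e^{d/2}-1)F(h).$$
By Condition 2, $f$ is uniformly continuous. It is nonincreasing, with values in $[1,e^{d/2}]$. Theorem 2(a) says that, uniformly in $k$,
$$R_n(S_k,C)=R_n^0+\log f\Big(\frac{2\log n}k\Big)+o(1), \tag{23}$$
where the argument of $f$ is $\infty$ for $k=0$.

Take the admissible prior $w\propto\sqrt{\det J}\,e^{d/2}/f(H_2)$. Under the Jeffreys prior on $\Theta_c$, the variable $F(H_2(\theta))$ is uniform on $[0,1]$. The normalizing constant of $w$ therefore tends to $C_J(\Theta_c)A_d$, where
$$A_d=\int_0^1\frac{e^{d/2}\,dt}{1+(e^{d/2}-1)t}=\frac{d/2}{1-e^{-d/2}}.$$
Hence
$$\kappa(\theta)=R_n^0+\log A_d+\log f(H_2(\theta))+o(1). \tag{24}$$

Consider the code (2) with this prior, a source $r\in S_k$, and $\theta\in\Theta_c$. If $\lambda_k(\theta)\ge b^{10}$, then (4) and (24) bound $E_r\log(p_\theta/m_n)$ by $R_n^0+\log A_d+o(1)$.

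Otherwise $k\ge c_1\log n$ and $H_2(\theta)\ge(2\log n)/k-o(1)$. Then (3) and (24) give the bound $R_n^0+\log A_d+\log f((2\log n)/k)+o(1)$. In both cases, the excess over (23) is at most $\log A_d+o(1)$.

For the converse, draw $\theta$ from $w$ and $x$ from $p_\theta$, and let $k'=\lceil(2\log n+\log b)/H_2(\theta)\rceil$. Condition on $\theta\in K_n^-$ and $x\in G_\theta\cap U_{k'}$. This event has probability $1-o(1)$ by Lemma 2(b), so the average of the sources $r_x\in S_{k'}$ is at most $(1+o(1))m_w$. By (21), (23) and (24),
$$R_n(m_w,r_x,C)-R_n(S_{k'},C)\ge\log A_d-o(1).$$
By (22), the same bound holds on average with any code $q$ in place of $m_w$. ∎

## 4 Discussion

### 4.1 The Bernoulli Family

Let $C$ be the Bernoulli family with $\Theta_c=[\epsilon,1-\epsilon]$, where $0<\epsilon<1/2$. By Theorem 2(b), robustness against $S_k$ is asymptotically free exactly when $\limsup k/\log_2n\le2$. If $k\sim c\log_2n$ with $c>2$, then (5) gives
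$$R_n(S_k,C)-R_n^0\to\log\left(1+(\sqrt e-1)\min\left\{1,\frac{\arcsin\sqrt{2^{1-2/c}-1}}{\arcsin(1-2\epsilon)}\right\}\right).$$
The cost of not knowing the order is about $0.24$ nats.

The free range extends well beyond the orders at which the sources can be universally compressed. For $k=\lfloor\log_2n\rfloor$, the de Bruijn sequences with a specified starting point give $2^{2^{k-1}}$ deterministic sources in $S_k$ with distinct outputs. The ordinary minimax redundancy of $S_k$ is thus already at least $n/4$ bits.

### 4.2 What the Enlargement Has to Detect

By (6), a Bayes mixture earns its saving of $d/2$ from the fluctuation of the total score. A dependent source can suppress this fluctuation without changing its marginal distribution. For example, take a stationary binary chain with marginal $p_\theta$ and lag-one correlation $-\varrho$, where $0<\varrho<1$. Then $E\zeta^2\to(1-\varrho)/(1+\varrho)$, and the Jeffreys mixture exceeds $R_n^0$ by $\varrho/(1+\varrho)$ in the limit. The single-letter statistics used for the enlargement in [13] have mean zero under this source, so a statistic of longer blocks is needed.

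Repeated contexts make such a statistic possible. A time-homogeneous source cannot distinguish two visits to the same context. It must therefore give equal probability to strings whose segments between such visits have been exchanged, and this forces the score to fluctuate. When no context repeats, the source can store the whole string in its kernel, and relative redundancy becomes regret.

One case is not evaluated here. If Condition 2 fails and $\lambda_k$ stays between two positive constants on a set of positive measure, Theorem 2(b) shows that the cost is positive, but we do not determine its value. We also make no claim that the code (2) can be computed efficiently.
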